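# Inverse theorems for feed-forward neural networks on equally spaced grids

Claude

*Autonomous unpublished manuscript*

We ask which functions are approximated at a given rate in $L_2(\mathcal D)$, $\mathcal D$ the unit disk, by the networks of DeVore, Oskolkov and Petrushev with $n$ equally spaced directions, thresholds $k/n$ and activation $t_+^{r-1}$. For every function, the error averaged over $N\le n\le 2N$ is shown to be equivalent to a $K$-functional of order $r+1/2$, taken modulo a single neuron. This identifies the approximation classes and the saturation class. On the latter we find the exact asymptotic error. We also determine which sets of values of $n$ suffice for the equivalence, and prove a version in every dimension with unrestricted directions. No bounds are placed on the coefficients.

**Keywords:** inverse theorems, neural networks, ridge functions, saturation.

**Subject classification:** AMS(MOS) 41A27, 41A40, 41A63.

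## 1. Introduction

A direct theorem for a family of neural networks says that smooth functions are approximated well. It does not say whether anything else is. We answer this second question for the spline networks of DeVore, Oskolkov and Petrushev [2].

Fix an integer $r\ge1$ and let $\sigma(t):=t_+^{r-1}/(r-1)!$. This is the Heaviside function for $r=1$ and the ReLU for $r=2$. Let $\mathcal P_r$ denote the polynomials of total degree $<r$, and put $\mathbf e_\omega:=(\cos\omega,\sin\omega)$ and $\Omega_n:=\{k\pi/n:0\le k<n\}$. The networks of *level* $n$ form the space

$$Y_n:=\mathcal P_r+\operatorname{span}\{\sigma(\mathbf x\cdot\mathbf e_\omega-k/n):\ \omega\in\Omega_n,\ |k|<n\}.\tag{1}$$

We write $E(f,Y)$ for the $L_2$ distance from $f$ to a space $Y$. With $\gamma:=r+1/2$, let $W:=W^\gamma(L_2(\mathcal D))$ be the Sobolev space and $|h|_W:=\inf_{P\in\mathcal P_r}\|h-P\|_W$. After a dilation, [2, corollary 13] gives

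$$E(h,Y_n)\le Cn^{-\gamma}|h|_W.\tag{2}$$

The sharpness of (2) is shown in [2] by a function that changes with $n$. This tells us nothing about the errors of one fixed function.

The usual route to an inverse theorem is closed. The spaces are not nested. For $r=1$ they satisfy no Bernstein inequality $\|R\|_{W^s}\le Cn^s\|R\|_{L_2}$ for any $s>0$, because of their behavior near the boundary (see section 8). Moreover, the nonsmooth neuron $\sigma_0(\mathbf x):=\sigma(x_1)$ belongs to every $Y_n$. We show that this neuron is the only obstruction. Put

$$K(f,t):=\inf_{h\in W}\big(\|f-h\|_{L_2}+t^\gamma|h|_W\big),\qquad K_0(f,t):=\inf_{c\in\mathbf R}K(f-c\sigma_0,t).\tag{3}$$

Our main result, proved in section 6, is that

$$\frac1{N+1}\sum_{n=N}^{2N}E(f,Y_n)^2\asymp K_0(f,1/N)^2,\qquad f\in L_2(\mathcal D),\ N\ge1,\tag{4}$$

with constants depending only on $r$. For example, Heaviside networks approximate $f$ with error $O(n^{-3/2})$ if and only if $f$ is the sum of a function in $W^{3/2}(L_2(\mathcal D))$ and a multiple of the indicator of the right half-disk.

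In section 7 we show that $n^\gamma E(f,Y_n)$ converges for every $f\in W$. The limit is a weighted $L_2$ norm of a ridge density of $f$. The weight is

$$V(t):=\frac{2}{(2\pi)^{2r+1}}\sum_{m=1}^\infty\frac{2\lceil\pi m\sqrt{1-t^2}\,\rceil-1}{m^{2r+1}},\qquad |t|<1.\tag{5}$$

It lies between two positive constants and jumps on a dense set.

Either of the two grids in (1) gives an inverse theorem on its own. Theorem 8 keeps equally spaced thresholds but allows all directions, on the ball of any dimension. Theorem 11 keeps the directions $\Omega_n$ but allows all ridge profiles, and so applies to every activation function.

The univariate model for (4) is the inverse theory of splines with equally spaced knots; see DeVore and Richards [3] and [1, chapter 12]. From it we take the idea that a knot of one level is far from the knots of many other levels. Oskolkov [14] compared ridge and polynomial approximation for radial functions.

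For networks on the sphere with antipodally quasi-uniform parameters, Mao and Xu [12] proved a saturation lower bound for targets smoother than the critical order, and X. Liu, Mao and Xu [8] proved a Bernstein inequality below smoothness $r-1/2$. The closest results to ours are the inverse theorems of Y. Liu, Mao, Siegel and Xu [9] on the sphere and of Y. Liu, Mao and Xu [10] on bounded domains. Beyond the Bernstein range, these assume either a bound on the coefficients or approximation from two mutually separated parameter families. Like [9], we recover coefficients from differences of approximants. However, we make neither assumption, and no two of our levels are separated. Our estimate holds at each single scale, up to the boundary, and at the saturation order. Section 8 shows that it requires at least $c\log N$ levels.

## 2. Ridge polynomials and the norm of a network

Through section 5 we work on the unit ball $B$ of $\mathbf R^d$, $d\ge2$, with Lebesgue measure and $L_2$ norm $\|\cdot\|$. We put $\gamma:=r+(d-1)/2$ and define $W$, $|\cdot|_W$ and $K$ as before. Let $\mathbf S$ be the unit sphere with normalized measure $d\theta$, let $I:=(-1,1)$, and let $w(t):=\sqrt{1-t^2}$. For a finite signed measure $u$ on $\mathbf S\times I$, put

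$$R[u](\mathbf x):=\int\sigma(\mathbf x\cdot\theta-t)\,du(\theta,t).$$

A function is identified with the measure of which it is the density. We call $u$ *symmetric* if its image under $(\theta,t)\mapsto(-\theta,-t)$ is $(-1)^ru$. Since $\sigma(t)-(-1)^r\sigma(-t)$ is a polynomial of degree $r-1$, symmetrizing $u$ changes $R[u]$ only by an element of $\mathcal P_r$.

The following lemma is known; see [6] and the references there.

**Lemma 1**
A function $h$ is in $W$ if and only if $h-R[z]\in\mathcal P_r$ for some $z\in L_2(\mathbf S\times I)$. The least norm of such a $z$ is equivalent to $|h|_W$.

*Proof*
Extend $h\in W$ boundedly to $\mathbf R^d$. Fourier inversion in polar coordinates gives $h(\mathbf x)=\int q(\theta,\mathbf x\cdot\theta)\,d\theta$, where $\hat q(\theta,\xi)=c|\xi|^{d-1}\hat h(\xi\theta)$. By Plancherel's theorem, $z:=\partial_t^rq$ has norm at most $C\|h\|_W$. Taylor's formula at $t=-1$ gives $h-R[z]\in\mathcal P_r$.

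Conversely, let $q(\theta,\cdot)$ be $\sigma*z(\theta,\cdot)$ times a smooth cutoff equal to one on $I$. Then $\iint(1+|\xi|)^{2r}|\hat q|^2\le C\|z\|_{L_2}^2$, and on $B$ we have $R[z](\mathbf x)=c\iint\hat q(\theta,\xi)e^{i\xi\theta\cdot\mathbf x}\,d\xi\,d\theta$. The part with $|\xi|\le1$ has each derivative bounded by $C\|z\|_{L_2}$. The part with $|\xi|>1$ has norm at most $C\|z\|_{L_2}$ in $W^\gamma(L_2(\mathbf R^d))$, again by Plancherel's theorem. □

Let $Q_j^\alpha$ be the orthonormal polynomials for the weight $w^{2\alpha}$, with positive leading coefficients. Rodrigues' formula gives

$$(w^{2\alpha+2}Q_j^{\alpha+1})'=-\sqrt{(j+1)(j+2\alpha+2)}\;w^{2\alpha}Q_{j+1}^\alpha.\tag{6}$$

Put $G_j:=w^{2\gamma}Q_j^\gamma$, extended by zero to $\mathbf R$, and

$$\beta_j:=\frac{(j+2\gamma)!}{j!}\asymp(j+1)^{2\gamma},\qquad |G|_\gamma^2:=\frac1{2\pi}\int_{\mathbf R}|\xi|^{2\gamma}|\hat G(\xi)|^2\,d\xi.$$

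By Gegenbauer's integral [16, §3.32],

$$\hat G_j(\xi)=(-i)^j\big(\pi(2j+2\gamma+1)\beta_j\big)^{1/2}\xi^{-\gamma-1/2}J_{j+\gamma+1/2}(\xi),\qquad \xi>0.$$

Also $\int_0^\infty J_aJ_b\,d\xi/\xi=\delta_{ab}/(2a)$ when $a,b>0$ and $a-b$ is even [16, §13.41]. Together with parity, this gives

$$\Big|\sum_j a_jG_j\Big|_\gamma^2=\sum_j\beta_j|a_j|^2.\tag{7}$$

For a finite measure $v$ on $I$ and an integer $L\ge0$, define

$$\|v\|_L^2:=\sum_{j\ge L}\beta_j^{-1}\Big|\int G_j\,dv\Big|^2.$$

By (7),

$$\|v\|_L=\sup\Big\{\Big|\int G\,dv\Big|:\ G\in\operatorname{span}\{G_j:j\ge L\},\ |G|_\gamma\le1\Big\}.\tag{8}$$

Each $G\in C_c^\infty(I)$ equals $\sum a_jG_j$, where the coefficients $a_j=\int GQ_j^\gamma\,dt$ decrease rapidly. Hence the polynomial $p:=\sum_{j<L}(\int G_j\,dv)Q_j^\gamma$ satisfies

$$\Big|\int G\,dv-\int Gp\,dt\Big|\le\|v\|_L\,|G|_\gamma,\qquad G\in C_c^\infty(I).\tag{9}$$

Let $(H_\nu)$ be a real orthonormal basis of spherical harmonics, with $H_\nu$ of degree $\ell(\nu)$. Put $L(\nu):=\max(\ell(\nu)-r,0)$. Let $u_\nu$ be the measure on $I$ obtained by integrating $H_\nu(\theta)\,du(\theta,t)$ over $\mathbf S$.

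**Lemma 2**
Let $c_d$ be $(d-1)!$ times the volume of the unit ball of $\mathbf R^{d-1}$. Then

$$E(R[u],\mathcal P_r)^2\le c_d\sum_\nu\|u_\nu\|_{L(\nu)}^2,\tag{10}$$

with equality if $u$ is symmetric.

*Proof*
Let $a:=(d-1)/2$, $b_m:=c_d\,m!/(m+d-1)!$ and $\hat\rho(m):=\int_I\rho\,Q_m^aw^{2a}\,dt$. The inner product formula for ridge functions (see [11] for $d=2$ and [15] in general) can be written as

$$\int_B\rho(\mathbf x\cdot\theta)Q_m^a(\mathbf x\cdot\theta')\,d\mathbf x=b_m\hat\rho(m)C_m^{d/2}(\theta\cdot\theta')=b_m\hat\rho(m)\sum_\nu H_\nu(\theta)H_\nu(\theta').$$

Here $C_m^{d/2}$ is the Gegenbauer polynomial, and the sum is over $\ell(\nu)\le m$ with $\ell(\nu)\equiv m\pmod2$. For these pairs $(m,\nu)$, the polynomials

$$P_{m,\nu}(\mathbf x):=b_m^{-1/2}\int Q_m^a(\mathbf x\cdot\theta)H_\nu(\theta)\,d\theta$$

are therefore orthonormal. Counting dimensions shows that those with $m<M$ span $\mathcal P_M$. Moreover,

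$$\langle\rho(\mathbf x\cdot\theta),P_{m,\nu}\rangle=b_m^{1/2}\hat\rho(m)H_\nu(\theta).\tag{11}$$

Take $\rho=\sigma(\cdot-t)$ and $m=j+r$ with $j\ge0$. Using (6) and integrating by parts $r$ times, we get

$$\hat\rho(m)=G_j(t)\prod_{i=0}^{r-1}[(m-i)(m+d+i)]^{-1/2}.$$

Thus

$$\langle R[u],P_{j+r,\nu}\rangle=(c_d/\beta_j)^{1/2}\int G_j\,du_\nu.\tag{12}$$

By Parseval's identity, the left side of (10) is the sum of those terms on the right for which $j+r\equiv\ell(\nu)\pmod 2$. The other terms vanish when $u$ is symmetric. □

## 3. Univariate estimates

The seminorm $\|\cdot\|_L$ vanishes on polynomials of degree $<L$. Near $t$, these resolve distances of order $w(t)/L$, which may be much smaller than the spacing of the thresholds. We need estimates that are uniform in $L$, and these involve the local frequency

$$\Lambda_L(t):=N+L/w(t).$$

Here $N\ge1$ is an integer. We also fix $0<\eta\le1/2$. Constants depend only on $d$, $r$ and $\eta$.

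We begin with a Marcinkiewicz–Zygmund inequality of the type studied in [13]. For integers $A,L\ge1$ and $1\le i\le AL$, let $\Delta_i$ be the image of $[(i-1)\pi/(AL),\,i\pi/(AL)]$ under the cosine, and put

$$w_i:=\sin\frac{i\pi}{AL}+\frac1L,\qquad\lambda_i:=N+\frac L{w_i},\qquad\mu_i:=\frac{w_i}{L}\lambda_i^{-2\gamma}.$$

**Lemma 3**
There is an $A$, depending only on $\gamma$, such that every polynomial $p$ of degree $<L$ satisfies

$$\sum_i\mu_i\max_{\Delta_i}|p|^2\le4\sum_i\mu_i\min_{\Delta_i}|p|^2.$$

*Proof*
Let $M_i$ and $m_i$ be the maximum and minimum of $|p|$ on $\Delta_i$, and let $D_{ik}:=1+|i-k|/A$. In this proof the constants are independent of $A$. We have $w_i\le\pi D_{ik}w_k$, and hence $\mu_i\le CD_{ik}^{2\gamma+1}\mu_k$.

Let $T(\varphi):=p(\cos\varphi)$. A smooth frequency cutoff gives $T'=T*\Psi$, where $|\Psi(\varphi)|\le CL^2(1+L|\varphi|)^{-2\gamma-3}$ for $|\varphi|\le\pi$. Consequently,

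$$M_i-m_i\le CA^{-2}\sum_kD_{ik}^{-2\gamma-3}M_k.$$

Since $\sum_kD_{ik}^{-2}\le CA$, the Cauchy–Schwarz inequality yields

$$\sum_i\mu_i(M_i-m_i)^2\le CA^{-3}\sum_{i,k}D_{ik}^{-2}\mu_kM_k^2\le CA^{-2}\sum_k\mu_kM_k^2.$$

Choose $A$ with $CA^{-2}\le1/4$ and apply the triangle inequality. □

For finite sets $T\subset X\subset I$, we say that $T$ is *isolated in* $X$ if each $t\in T$ is at distance at least $\eta/(2N)$ from $\pm1$ and from all other points of $X$.

**Lemma 4**
Suppose that $X$ has at most six points in each interval of length $1/N$, and that $T$ is isolated in $X$. For every measure $v$ on $X$ and every $L\ge0$,

$$\sum_{t\in T}|v\{t\}|^2\Lambda_L(t)^{1-2\gamma}\le C\|v\|_L^2.\tag{13}$$

*Proof*
Fix a nonnegative $\psi\in C_c^\infty(-1/2,1/2)$ with $\psi(0)=1$. For an interval $J$ with center $t_J$, put $\psi_J(t):=\psi((t-t_J)/|J|)$. For any finite family of disjoint open intervals $J\subset I$,

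$$\Big|\sum_Jb_J\psi_J\Big|_\gamma^2\le C\sum_J|b_J|^2|J|^{1-2\gamma}.$$

This is clear if $\gamma$ is an integer. Otherwise $k:=\gamma-1/2$ is an integer and $|G|_\gamma^2=c\iint|G^{(k)}(s)-G^{(k)}(t)|^2|s-t|^{-2}\,ds\,dt$. At most two intervals contribute at each $(s,t)$, so the inequality again follows. By (9) and duality,

$$\sum_J|J|^{2\gamma-1}\Big|\int\psi_J\,dv-\int\psi_Jp\,dt\Big|^2\le C\|v\|_L^2.\tag{14}$$

Put $\lambda(t):=N+L/(w(t)+1/L)$ for $L\ge1$, and $\lambda:=N$ for $L=0$. We first use the gaps of $X$ to prove

$$\int_Ip^2\lambda^{-2\gamma}\,dt\le C\|v\|_L^2.\tag{15}$$

If $L=0$ then $p=0$. Otherwise take the partition of lemma 3, for which $|\Delta_i|\asymp w_i/L$ and $\lambda\asymp\lambda_i$ on $\Delta_i$. Divide $\Delta_i$ into $2\lceil6(N|\Delta_i|+1)\rceil\asymp|\Delta_i|\lambda_i$ equal open intervals $J$. They have length $\asymp1/\lambda_i$, and at least half of them miss $X$. On those, $\int\psi_J\,dv=0$, while the mean value theorem gives $|\int\psi_Jp\,dt|\ge c|J|\min_{\Delta_i}|p|$. Thus (14) gives

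$$\sum_i\mu_i\min_{\Delta_i}|p|^2\le C\|v\|_L^2,$$

and (15) follows from lemma 3.

Now, for $t\in T$, let $J$ be centered at $t$ and have length $\eta/(4\lambda(t))$. These intervals are disjoint, $\int\psi_J\,dv=v\{t\}$, and $\lambda\asymp\lambda(t)$ on $J$. Also

$$|J|^{2\gamma-1}\Big|\int\psi_Jp\,dt\Big|^2\le C\int_Jp^2\lambda^{-2\gamma}\,dt.$$

Hence (14) and (15) give (13) with $\lambda$ in place of $\Lambda_L$. This suffices, since $\lambda\le\Lambda_L$. □

The next lemma shows that the same sum controls the cost of smoothing $v$.

**Lemma 5**
Let $T$ be isolated in itself, let $v$ be a measure on $T$, and let $L\ge0$. There is a $z\in L_2(I)$ with

$$\|v-z\|_L^2+N^{-2\gamma}\|z\|_{L_2(I)}^2\le C\sum_{t\in T}|v\{t\}|^2\Lambda_L(t)^{1-2\gamma}.\tag{16}$$

If $L>N$, one can take $z=0$.

*Proof*
As in Gallagher's proof of the large sieve inequality [5], we use

$$|F(t)|^2\le2|J|^{-1}\int_J|F|^2+2|J|\int_J|F'|^2,\qquad t\in J.\tag{17}$$

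By splitting $v$, it suffices to treat two cases.

Suppose first that $L/w\le N$ on $T$, so that $\Lambda_L\asymp N$ there. Put $s^2:=\sum|v\{t\}|^2$. Applying (17) on intervals of length $\eta/(4N)$ gives

$$\Big|\int F\,dv\Big|^2\le Cs^2\int_{\mathbf R}\big(N|F|^2+N^{-1}|F'|^2\big).$$

Define $z$ on $\mathbf R$ by $\hat z=\hat v\chi_{[-N,N]}$. Taking $F=z$ gives $\|z\|_{L_2(\mathbf R)}^2\le CNs^2$. If $G$ is as in (8), then $\int G\,dv-\int Gz\,dt=\int F\,dv$, where $\hat F=\hat G\chi_{\{|\xi|>N\}}$. Since $\gamma\ge1$, it follows that $\|v-z\|_L^2\le CN^{1-2\gamma}s^2$.

Suppose next that $L/w>N$ on $T$. Apply (17) on the intervals of length $\eta w(t)/(4L)$ centered at the points $t\in T$. They are disjoint, and $w\asymp w(t)$ on each. For $G=\sum_{j\ge L}a_jG_j$ we obtain, using (6),

$$\begin{aligned}\sum_{t\in T}|G(t)|^2\Lambda_L(t)^{2\gamma-1}&\le CL^{2\gamma}\int_I|G|^2w^{-2\gamma}+CL^{2\gamma-2}\int_I|G'|^2w^{2-2\gamma}\\&=C\sum_{j\ge L}\big(L^{2\gamma}+L^{2\gamma-2}(j+1)(j+2\gamma)\big)|a_j|^2\le C|G|_\gamma^2.\end{aligned}$$

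By (8), this proves (16) with $z=0$. □

## 4. Mixing sets of levels

Let $\langle x\rangle$ be the distance from $x$ to $\mathbf Z$. We call a nonempty set $\mathcal N\subset\{N,\dots,2N\}$ *$\eta$-mixing* if, whenever $\langle x\rangle\ge1/(2N)$, at least $\eta\,\#\mathcal N$ of its elements satisfy $\langle nx\rangle\ge\eta$. We write $\operatorname{av}_n$ for the average over $n\in\mathcal N$.

**Lemma 6**
If $\langle x\rangle\ge1/(2N)$, then at most $N/2+1$ of the integers $N\le n\le2N$ satisfy $\langle nx\rangle<1/40$. Consequently, for $\delta>0$, any set of at least $(1/2+\delta)N+1$ of these integers is $\min(1/40,\delta/2)$-mixing.

*Proof*
We may assume $1/(2N)\le x\le1/2$. If $x\ge1/20$, no two consecutive integers qualify. If $x<1/20$, the integer nearest to a qualifying $nx$ takes at most $Nx+2$ values. Each value arises from at most $1/(20x)+1\le1/(10x)$ integers $n$. The total is at most $N/10+1/(5x)\le N/2$. □

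For the directions we need a quantitative form of the theorem of Fine and Wilf [4] on sequences with two periods.

**Lemma 7**
Let $\mathcal N$ be $\eta$-mixing and $M\ge4N$. For $n\in\mathcal N$, let $a_n(j)=\sum_{k=0}^{n-1}b_{n,k}e^{2\pi ijk/n}$ be any $n$-periodic sequence. Then, for each $n\in\mathcal N$,

$$M\sum_{k=1}^{n-1}|b_{n,k}|^2\le\eta^{-3}\operatorname{av}_{n'}\sum_{j=0}^{M-1}|a_n(j)-a_{n'}(j)|^2.$$

*Proof*
With $a:=a_n-a_{n'}$ we have

$$a(j+n')-a(j)=\sum_kb_{n,k}(e^{2\pi in'k/n}-1)e^{2\pi ijk/n}.$$

The range $0\le j<M-n'$ contains disjoint complete periods of this sequence of total length at least $M/4$. Parseval's identity and $|e^{2\pi ix}-1|\ge4\langle x\rangle$ give

$$M\sum_k|b_{n,k}|^2\langle n'k/n\rangle^2\le\sum_{j=0}^{M-1}|a(j)|^2.$$

Finally, $\operatorname{av}_{n'}\langle n'k/n\rangle^2\ge\eta^3$ for $0<k<n$. □

## 5. Networks with arbitrary directions

For a finitely supported measure $u$ on $\mathbf S\times X$, define

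$$A_t(u):=\sum_\nu|u_\nu\{t\}|^2\Lambda_{L(\nu)}(t)^{1-2\gamma},\qquad t\in X.$$

This quantity involves only the neurons with threshold $t$. If $u$ is symmetric and $T,X$ are as in lemma 4, then lemmas 2 and 4 give

$$\sum_{t\in T}A_t(u)\le C\,E(R[u],\mathcal P_r)^2.\tag{18}$$

If $X$ is isolated in itself, then

$$K(R[u],1/N)^2\le C\sum_{t\in X}A_t(u).\tag{19}$$

Indeed, let $z_\nu$ be given by lemma 5 for $v=u_\nu$ and $L=L(\nu)$, and put $z:=\sum z_\nu H_\nu$. By lemmas 2 and 1, both $E(R[u]-R[z],\mathcal P_r)^2$ and $N^{-2\gamma}|R[z]|_W^2$ are bounded by the right side of (19).

Let $T_n:=\{-1+2k/n:0<k<n\}$ and

$$Z_n:=\mathcal P_r+\operatorname{span}\{\sigma(\mathbf x\cdot\theta-t):\ \theta\in\mathbf S,\ t\in T_n\}.$$

These networks have arbitrary width. Petrushev's theorem [15], applied to splines with knots $T_n$, gives a subspace $Z_n^*\subset Z_n$ that contains $\mathcal P_r$, uses $O(n^{d-1})$ fixed directions, and satisfies $E(h,Z_n^*)\le Cn^{-\gamma}|h|_W$. Hence

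$$E(f,Z_n)\le E(f,Z_n^*)\le CK(f,1/N),\qquad n\ge N.\tag{20}$$

**Theorem 8**
If $\mathcal N$ is $\eta$-mixing, then for every $f\in L_2(B)$,

$$K(f,1/N)^2\asymp\operatorname{av}_nE(f,Z_n)^2\asymp\operatorname{av}_nE(f,Z_n^*)^2,$$

with constants depending only on $d$, $r$ and $\eta$.

Thus there is no function for which additional directions reduce the mean error by more than a fixed factor.

*Proof*
By (20), only the upper bound for $K$ remains. Choose any $R_n\in Z_n$, $n\in\mathcal N$, and put $\varepsilon^2:=\operatorname{av}_n\|f-R_n\|^2$. Write $R_n=R[u_n]$ modulo $\mathcal P_r$, with $u_n$ symmetric and finitely supported in $\mathbf S\times T_n$. Fix $n$ with $\|f-R_n\|\le\varepsilon$. Then $\operatorname{av}_{n'}\|R_n-R_{n'}\|^2\le4\varepsilon^2$.

Let $T(n')$ consist of the points $-1+2k/n\in T_n$ for which $\langle n'k/n\rangle\ge\eta$. This set misses $T_{n'}$ and is isolated in $T_n\cup T_{n'}$. By (18),

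$$\sum_{t\in T(n')}A_t(u_n)=\sum_{t\in T(n')}A_t(u_n-u_{n'})\le C\|R_n-R_{n'}\|^2.$$

Each $t\in T_n$ belongs to $T(n')$ for a proportion at least $\eta$ of the levels $n'$. Averaging gives $\sum_tA_t(u_n)\le C\varepsilon^2$. By (19),

$$K(f,1/N)\le\|f-R_n\|+K(R_n,1/N)\le C\varepsilon.$$

Now take the infimum over the approximants. □

## 6. Networks with equally spaced directions

From now on $d=2$, so that $2\gamma-1=2r$ and $c_2=2$. We write $\theta=\mathbf e_\varphi$ and use the harmonics $e^{i\ell\varphi}$, $\ell\in\mathbf Z$. Thus $u_\ell$ is obtained by integrating $e^{-i\ell\varphi}du$, and $L(\ell)=\max(|\ell|-r,0)$. This change of basis affects neither (10) nor $A_t$. Our estimates extend to complex scalars by taking real and imaginary parts.

In the spaces $Y_n$, the threshold $0$ is shared by all levels. We treat it by mixing the directions.

**Theorem 9**
For every $f\in L_2(\mathcal D)$ and $n\ge N$ we have $E(f,Y_n)\le C(r)K_0(f,1/N)$. Conversely, if $\mathcal N$ is $\eta$-mixing, then

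$$K_0(f,1/N)^2\le C(r,\eta)\operatorname{av}_nE(f,Y_n)^2.\tag{21}$$

In particular, (4) holds.

*Proof*
The first assertion follows from (2), since $\sigma_0\in Y_n$.

For (21), choose $R_n\in Y_n$, the symmetric measures $u_n$, the number $\varepsilon$ and a level $n$ as in the preceding proof. The point $0$ and the thresholds $k/n$ with $\langle n'k/n\rangle\ge\eta$ form a set isolated in the union of the thresholds of levels $n$ and $n'$. Applying (18) and averaging, we obtain

$$\sum_{t\ne0}A_t(u_n)+\operatorname{av}_{n'}A_0(u_n-u_{n'})\le C\varepsilon^2.\tag{22}$$

At each level, let $c_{n,k}$ be the coefficient of $\sigma(\mathbf x\cdot\mathbf e_{k\pi/n})$ in the chosen representation of $R_n$. By symmetry, $(u_n)_\ell\{0\}=0$ unless $\ell\equiv r\pmod2$. For $\ell=-r-2j$ it equals

$$a_n(j):=\sum_{k=0}^{n-1}c_{n,k}e^{irk\pi/n}e^{2\pi ijk/n}.$$

Consequently,

$$A_0(u_n-u_{n'})\asymp\sum_{j\in\mathbf Z}|a_n(j)-a_{n'}(j)|^2(N+|j|)^{-2r}.$$

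Lemma 7 with $M=4N$ and (22) now give $\sum_{k\ne0}|c_{n,k}|^2\le CN^{2r-1}\varepsilon^2$.

Let $\tilde u$ be $u_n$ with the contribution of $c_{n,0}\sigma_0$ removed. Summing over periods, we find

$$A_0(\tilde u)\le C\sum_j|a_n(j)-c_{n,0}|^2(N+|j|)^{-2r}\le CN^{1-2r}\sum_{k\ne0}|c_{n,k}|^2\le C\varepsilon^2.$$

Together with (22) and (19), this gives $K(R_n-c_{n,0}\sigma_0,1/N)\le C\varepsilon$, and (21) follows. The full set of levels is $1/40$-mixing by lemma 6, so we also have (4). □

To pass to smoothness classes we need the $K$-functional of one neuron. Take $\psi\in C_c^\infty(I)$ with $\psi(0)=1$ and $\int\psi=0$, and $\chi\in C_c^\infty(-1/2,1/2)$ with $\int\chi=1$. For $0\le\tau\le1/2$ put

$$g_\tau(\mathbf x):=\chi(x_2)\,\partial_1^r\big[\psi(4N(x_1-\tau))\big].$$

This function is supported in $\mathcal D$, is orthogonal to $\mathcal P_r$, and has norm at most $CN^{r-1/2}$. It is also $\partial_1^{r+1}$ of a test function on $\mathcal D$ of norm at most $CN^{-3/2}$. Interpolation between $L_2$ and $W^{r+1}$ gives $|\langle h,g_\tau\rangle|\le CN^{r-1/2-\gamma}|h|_W$. Hence

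$$|\langle f,g_\tau\rangle|\le CN^{r-1/2}K(f,1/N),\qquad\text{while}\qquad|\langle\sigma(x_1-\tau),g_\tau\rangle|=1.\tag{23}$$

Taking $\tau=0$, and using (19) for the upper bound, we get

$$K(\sigma_0,1/N)\asymp N^{1/2-r}.\tag{24}$$

We denote the Besov spaces on the disk by $B_q^s=(L_2(\mathcal D),W)_{s/\gamma,q}$.

**Corollary 10**
Let $f\in L_2(\mathcal D)$.

(i) If $0<s<r+1/2$, $s\ne r-1/2$ and $0<q\le\infty$, then $(n^{s-1/q}E(f,Y_n))_{n\ge1}\in\ell_q$ if and only if $f-c\sigma_0\in B_q^s$ for some $c$.

(ii) $E(f,Y_n)=O(n^{-r-1/2})$ if and only if $f-c\sigma_0\in W$ for some $c$.

(iii) $E(f,Y_n)=o(n^{-r-1/2})$ if and only if $f-c\sigma_0\in\mathcal P_r$ for some $c$.

*Proof*
Sufficiency follows from theorem 9. For necessity, put $s=\gamma$ and $q=\infty$ in (ii) and (iii), and let $\kappa_j:=K_0(f,2^{-j})$.

For $N=2^j\ge4$, apply (21) and lemma 6 to the $3N/4+1$ levels in $[N,2N]$ with the smallest errors. At each of the other $N/4$ levels we get $\kappa_j\le CE(f,Y_n)$. Hence $(2^{js}\kappa_j)\in\ell_q$.

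Choose $c_j$ with $K(f-c_j\sigma_0,2^{-j})=\kappa_j$. Since $K(\cdot,t)$ is a seminorm that increases with $t$, (24) gives

$$|c_{j+1}-c_j|\le C2^{j(r-1/2)}\kappa_j.$$

Put $c:=\lim c_j$ if $s>r-1/2$, and $c:=c_0$ if $s<r-1/2$. Then

$$K(f-c\sigma_0,2^{-j})\le C\sum_i2^{(i-j)(r-1/2)}\kappa_i,$$

where the sum is over $i\ge j$ in the first case and $0\le i\le j$ in the second. By the discrete Hardy inequalities, $(2^{js}K(f-c\sigma_0,2^{-j}))\in\ell_q$. This proves (i).

In (ii), it shows that $f-c\sigma_0$ is the $L_2$ limit of a sequence bounded in $W$, and hence belongs to $W$. In (iii), the same estimates hold with $o$ in place of $O$. The seminorms $|\cdot|_W$ of that sequence then tend to zero, so its limit is in $\mathcal P_r$. □

We next allow arbitrary profiles. Let $\mathcal R_n$ consist of all sums $\sum_{\omega\in\Omega_n}\rho_\omega(\mathbf x\cdot\mathbf e_\omega)$ with $\rho_\omega\in L_2(I,w)$. Let $\Pi$ be the orthogonal projection of $L_2(\mathcal D)$ onto the functions of $x_1$ alone.

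**Theorem 11**
For every $f\in L_2(\mathcal D)$ we have $E(f,\mathcal R_n)\le E(f-\Pi f,\mathcal P_n)$. If $\mathcal N$ is $\eta$-mixing, then

$$E(f-\Pi f,\mathcal P_{4N})^2\le C(\eta)\operatorname{av}_nE(f,\mathcal R_n)^2.$$

Thus, for every $s>0$, $E(f,\mathcal R_n)=O(n^{-s})$ if and only if $E(f-\Pi f,\mathcal P_n)=O(n^{-s})$.

*Proof*
The first inequality holds because $\mathcal R_n$ contains $\Pi f$ and $\mathcal P_n$ (see [2, section 2]).

For the second, fix $m$ and list the coefficients of a function with respect to $P_{m,m-2j}$, $0\le j\le m$, as a vector in $\mathbf C^{m+1}$. By (11), the vector of any $R_n\in\mathcal R_n$ is $n$-periodic in $j$. Also by (11), $\Pi$ acts on these vectors as the projection onto the constants.

Let $a$ and $a_n$ be the vectors of $f$ and $R_n$. If $m\ge4N$, lemma 7 with $M=m+1$ bounds the squared distance from $a_n$ to the constants by $2\eta^{-3}\operatorname{av}_{n'}|a_n-a_{n'}|^2$. The squared distance from $a$ to the constants is therefore at most $C\operatorname{av}_n|a-a_n|^2$. Sum over $m\ge4N$ and take the infimum over the $R_n$. □

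## 7. The error at the saturation order

With $V$ as in (5), define

$$|f|_V^2:=2\inf\Big\{\int_{\mathbf S}\int_I|z(\theta,t)|^2V(t)\,dt\,d\theta:\ f-R[z]\in\mathcal P_r\Big\}.$$

By lemma 1, $|f|_V\asymp|f|_W$. In terms of the intervals $I_{k,m}:=\{t\in I:|k|<\pi|m|w(t)\}$, we have

$$V=\sum_{k\in\mathbf Z}V_k,\qquad V_k:=\sum_{m\ne0}(2\pi|m|)^{-2\gamma}\chi_{I_{k,m}}.\tag{25}$$

These intervals come from the following localization property.

**Lemma 12**
Fix $\phi\in C_c^\infty(I)$, $\xi\in\mathbf R$ and $a,b\ge0$. For every $M$,

$$\int_I\phi(t)e^{i\xi nt}Q_j^\gamma(t)\,dt=O((n+j)^{-M}),\qquad n\to\infty,$$

uniformly in $j$, in each of the following cases:

(i) $|\xi|w>a$ on $\operatorname{supp}\phi$, and $j\le an+b$;

(ii) $|\xi|w<a$ on $\operatorname{supp}\phi$, and $j\ge an-b$.

*Proof*
The operator $\mathcal L:=w^2\partial_t^2-(2\gamma+2)t\partial_t+j(j+2\gamma+1)$ annihilates $Q_j^\gamma$. Put $q:=j(j+2\gamma+1)-\xi^2n^2w^2$. In either case, for large $n$, we have $|q|\ge c(n+j)^2$ on $\operatorname{supp}\phi$, and the derivatives of $q$ are $O(n^2)$. With $\mathcal L^*$ the formal transpose,

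$$\phi e^{i\xi nt}=\mathcal L^*(q^{-1}\phi e^{i\xi nt})+\phi_1e^{i\xi nt},$$

where $\operatorname{supp}\phi_1\subset\operatorname{supp}\phi$ and $\|\phi_1\|_{C^k}\le C_k(n+j)^{-1}\|\phi\|_{C^{k+2}}$. The first term contributes nothing to the integral. Repeat this step $M$ times, and note that $\int_{\operatorname{supp}\phi}|Q_j^\gamma|\le C$ by orthonormality. □

**Theorem 13**
For every $f\in W^{r+1/2}(L_2(\mathcal D))$,

$$\lim_{n\to\infty}n^{r+1/2}E(f,Y_n)=|f|_V.$$

*Proof*
The seminorms $n^\gamma E(\cdot,Y_n)$ and $|\cdot|_V$ are bounded by $C|\cdot|_W$. By density, we may assume that $f$ is a polynomial. Constants may now depend on $f$ and on the auxiliary functions chosen below, but not on $n$.

By (12), $f=R[z]$ modulo $\mathcal P_r$, where $z=\sum_{|\ell|\le m_0}z_\ell(t)e^{i\ell\varphi}$ for some $m_0$. Each $z_\ell$ is a polynomial of degree $<m_0$ and parity $(-1)^{\ell+r}$.

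Modulo $\mathcal P_r$, the space $Y_n$ consists of the $R[u]$ with $u$ symmetric and supported where $\varphi\in(\pi/n)\mathbf Z$ and $t\in I\cap n^{-1}\mathbf Z$. Such $u$ correspond exactly to the $2n$-periodic sequences $(u_\ell)$ of measures on $I\cap n^{-1}\mathbf Z$ in which $u_\ell$ has parity $(-1)^{\ell+r}$. For $n>m_0$, lemma 2 therefore gives

$$E(f,Y_n)^2=2\sum_{|\ell|\le m_0}\delta_{\ell,n}(z_\ell)^2,\qquad\delta_{\ell,n}(y)^2:=\min_v\Big(\|v-y\|_{L_0}^2+\sum_{k\ne0}\|v\|_{L_k}^2\Big).\tag{26}$$

In this proof $L_k$ denotes the integer $L(\ell+2nk)=2|k|n+O(1)$, and $v$ runs over the measures on $I\cap n^{-1}\mathbf Z$. We have dropped the parity condition on $v$, because even and odd measures are orthogonal in each seminorm.

Since $V$ is even, symmetrization and lemma 2 likewise give

$$|f|_V^2=2\sum_{|\ell|\le m_0}D_\ell,\qquad D_\ell:=\min_{\deg p<L(\ell)}\int_I|z_\ell-p|^2V\,dt.$$

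Fix $\ell$ and write $\delta_n:=\delta_{\ell,n}$. We must prove $n^{2\gamma}\delta_n(z_\ell)^2\to D_\ell$.

*Upper bound.* The seminorm $\delta_n$ vanishes on polynomials of degree $<L(\ell)$. On square integrable $y$ of parity $(-1)^{\ell+r}$ it satisfies $\delta_n(y)^2\le Cn^{-2\gamma}\int|y|^2$. This follows from (2), lemma 1, and the identity (26), which holds equally for $R[ye^{i\ell\varphi}]$. The minimizing $p$ in $D_\ell$ has the same parity. So, by density, it is enough to prove

$$\limsup_n n^{2\gamma}\delta_n(y)^2\le\int_I|y|^2V\,dt,\qquad y\in C_c^\infty(I).\tag{27}$$

Let $v$ have mass $y(t)/n$ at each $t\in I\cap n^{-1}\mathbf Z$. By Poisson summation, $v=\sum_{m\in\mathbf Z}ye^{2\pi imnt}$ as a distribution.

Fix $k$. For $m\ne0$, choose a smooth $0\le\chi_m\le1$ on $I$ that equals one near $\{t:|k|\le\pi|m|w(t)\}$. Then $y\chi_m=y$ for all but finitely many $m$. Put

$$v':=\sum_{m\ne0}y\chi_me^{2\pi imnt}.$$

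If $k=0$, then $v'=v-y$. If $k\ne0$, then $v-v'$ is a finite sum, and lemma 12(ii) with $\xi=2\pi m$ and $a=2|k|$ gives $\|v-v'\|_{L_k}=O(n^{-M})$ for every $M$.

The functions $G$ in (8) satisfy $|\hat G|\le C$, since $\int|G|^2w^{-2\gamma}\le C|G|_\gamma^2$. Thus

$$\|v'\|_{L_k}\le C\int_{-1}^1|\widehat{v'}|\,d\xi+\Big(\frac1{2\pi}\int_{|\xi|>1}|\xi|^{-2\gamma}|\widehat{v'}|^2\,d\xi\Big)^{1/2}.$$

Here $\widehat{v'}(\xi)=\sum_{m\ne0}\widehat{y\chi_m}(\xi-2\pi mn)$, and only finitely many different Schwartz functions are translated. It follows that

$$\limsup_nn^{2\gamma}\|v'\|_{L_k}^2\le\sum_{m\ne0}(2\pi|m|)^{-2\gamma}\int|y\chi_m|^2.$$

Shrinking the cutoffs, we see that $n^{2\gamma}$ times the $k$th term in (26) has upper limit at most $\int|y|^2V_k$.

For large $n$ and all $k\ne0$ we have $L_k>|k|n$. Lemma 5 with $N=n$ then gives $n^{2\gamma}\|v\|_{L_k}^2\le C|k|^{-2r}$. This bound is summable in $k$, so (27) follows from (25).

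*Lower bound.* Let $v_n$ attain $\delta_n(z_\ell)$. Since $\deg z_\ell<m_0$ and $L(\ell)\le m_0$,

$$\|v_n\|_{m_0}=\|v_n-z_\ell\|_{m_0}\le\delta_n(z_\ell)\le Cn^{-\gamma}.$$

Lemma 4 with $N=n$ gives $\sum_t|v_n\{t\}|^2\le C/n$. Thus the step functions equal to $nv_n\{t\}$ on $[t,t+1/n)$ are bounded in $L_2(I)$. Pass to a subsequence that realizes the lower limit and along which they converge weakly to some $y$. Then $\int\phi\,dv_n\to\int\phi y$ for all $\phi\in C[-1,1]$. Taking $\phi=G_j$, $j\ge L(\ell)$, shows that $z_\ell-y$ is a polynomial of degree $<L(\ell)$. Hence $\int|y|^2V\ge D_\ell$.

Fix $k$ and finitely many $\phi_m\in C_c^\infty(I_{k,m})$, $m\ne0$. Put $F_n:=\sum_m\phi_me^{2\pi imnt}$. The exponentials equal one on the support of $v_n$, so

$$\int F_n\,dv_n\to\sum_m\int\phi_my.$$

Also $\int F_nz_\ell\to0$ and

$$n^{-2\gamma}|F_n|_\gamma^2\to\sum_m(2\pi|m|)^{2\gamma}\int|\phi_m|^2.$$

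Apply (9) with $G=F_n$ and $L=L_k$, to the measure $v_n$ if $k\ne0$ and to $v_n-z_\ell$ if $k=0$. The polynomial term tends to zero by lemma 12(i), because these measures have bounded variation and $\sup|G_j|$ grows at most polynomially in $j$. Taking the supremum over the $\phi_m$, we find that $n^{2\gamma}$ times the $k$th term in (26) has lower limit at least $\int|y|^2V_k$. Fatou's lemma and (25) give

$$\liminf_nn^{2\gamma}\delta_n(z_\ell)^2\ge\int_I|y|^2V\,dt\ge D_\ell.\qquad\square$$

## 8. Examples and further remarks

By theorem 9 and lemma 6, a rate $O(n^{-s})$ that holds for a fixed proportion greater than one half of the levels in each $[N,2N]$ holds for all levels. One half is best possible, since $\sigma(x_2)$ belongs to $Y_n$ for every even $n$.

The value $s=r-1/2$ must be excluded from corollary 10(i), although (4) still describes the errors there. For $r=1$, the function $f=\sigma_0\log|x_1|$ is approximated with error $O(n^{-1/2})$ by step functions of $x_1$ with knots $k/n$. Yet for every $c$, the $L_2$ modulus of continuity of $f-c\sigma_0$ is at least a multiple of $t^{1/2}|\log t|$ as $t\to0$.

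We next show that Bernstein's inequality fails. Let $r=1$, $\tau:=1-1/n$ and

$$R(\mathbf x):=\sigma(x_1-\tau)-\sigma(\mathbf x\cdot\mathbf e_{\pi/n}-\tau)\in Y_n.$$

Where $R\ne0$ in $\mathcal D$, we have $|x_2|\le Cn^{-1/2}$, and $\tau$ lies between $x_1$ and $\mathbf x\cdot\mathbf e_{\pi/n}$. So $R$ is supported in a strip $|x_1-\tau|\le h$ with $h=Cn^{-3/2}$. Taking differences with step $(-3h,0)$ shows that $\|R\|_{B^s_\infty}\ge c\,n^{3s/2}\|R\|$ for every $s>0$ and all large $n$. Thus a single level resolves features of width $n^{-3/2}$ near the boundary. By (4), this extra resolution is lost on averaging over the levels.

Our last theorem shows that the mixing condition is exactly what (21) requires.

**Theorem 14**
Let $\mathcal N\subset\{N,\dots,2N\}$ be nonempty, and suppose that

$$K_0(f,1/N)^2\le M\operatorname{av}_nE(f,Y_n)^2,\qquad f\in L_2(\mathcal D).\tag{28}$$

Then $\mathcal N$ is $\eta$-mixing with $\eta=c(r)/M$, and $\#\mathcal N\ge\log(2N)/\log\lceil1/\eta\rceil$. Conversely, for every $N$ there is a set of at most $C\log(2N)$ levels for which (28) holds with $M$ depending only on $r$.

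*Proof*
Let $1/(2N)\le\tau\le1/2$ and $f(\mathbf x):=\sigma(x_1-\tau)$. The function $g_\tau$ is supported in $x_1>0$, so it is orthogonal to $\sigma_0$. By (23), $K_0(f,1/N)^2\ge cN^{1-2r}$.

Write $n\tau=k+\delta$ with $k\in\mathbf Z$ and $|\delta|=\langle n\tau\rangle$. Let $l_i$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. The function

$$\sigma(t-\delta)-\sum_{i=0}^{r-1}l_i(\delta)\sigma(t-i)$$

vanishes outside $[-1,r]$. Its squared $L_2$ norm is at most $C|\delta|$, because $l_i(\delta)=l_i(0)+O(|\delta|)$. Substituting $t=nx_1-k$ gives $E(f,Y_n)^2\le CN^{1-2r}\langle n\tau\rangle$. Hence (28) implies $\operatorname{av}_n\langle n\tau\rangle\ge2\eta$ with $\eta=c(r)/M$. A proportion at least $\eta$ of the levels must then satisfy $\langle n\tau\rangle\ge\eta$, so $\mathcal N$ is $\eta$-mixing.

Now divide $[0,1)^{\mathcal N}$ into $\lceil1/\eta\rceil^{\#\mathcal N}$ equal half-open cubes. Consider the points $(nj/(2N)\bmod1)_{n\in\mathcal N}$, $0\le j<2N$. If those with indices $j\ne j'$ lay in one cube, then $x=(j-j')/(2N)$ would violate the mixing condition. Thus $2N\le\lceil1/\eta\rceil^{\#\mathcal N}$.

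For the converse, let $k:=\lceil32\log(82N)\rceil$. If $k>N$, take all the levels. Otherwise choose a $k$-element subset at random. By lemma 6, for each $x\in[1/(2N),1/2]$, at least a quarter of all levels satisfy $\langle nx\rangle\ge1/40$. By Hoeffding's inequality for sampling without replacement [7], fewer than $k/8$ of the chosen levels do so with probability at most $e^{-k/32}$. Some subset therefore succeeds at all points of a $1/(160N)$-net of this interval with at most $81N$ points. That subset is $1/80$-mixing, and theorem 9 applies. □

## References

[1] R. DeVore and G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[2] R. DeVore, K. Oskolkov and P. Petrushev, Approximation by feed-forward neural networks, Annals of Numerical Mathematics 4 (1997) 261–287.

[3] R. DeVore and F. Richards, Saturation and inverse theorems for spline approximation, in: *Spline Functions and Approximation Theory*, Birkhäuser, Basel, 1973, pp. 73–82.

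[4] N. Fine and H. Wilf, Uniqueness theorems for periodic functions, Proceedings of the American Mathematical Society 16 (1965) 109–114.

[5] P. Gallagher, The large sieve, Mathematika 14 (1967) 14–20.

[6] J. He and Z. Tian, Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks, arXiv:2606.24795.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[8] X. Liu, T. Mao and J. Xu, Optimal neural network approximation via empirical least squares with deterministic samples, arXiv:2608.06687.

[9] Y. Liu, T. Mao, J. Siegel and J. Xu, Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere, arXiv:2611.00656.

[10] Y. Liu, T. Mao and J. Xu, Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains, arXiv:2611.13952.

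[11] B. Logan and L. Shepp, Optimal reconstruction of a function from its projections, Duke Mathematical Journal 42 (1975) 645–659.

[12] T. Mao and J. Xu, Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere, arXiv:2510.04060.

[13] G. Mastroianni and V. Totik, Weighted polynomial inequalities with doubling and $A_\infty$ weights, Constructive Approximation 16 (2000) 37–71.

[14] K. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas, Proceedings of the Steklov Institute of Mathematics 219 (1997) 265–280.

[15] P. Petrushev, Approximation by ridge functions and neural networks, SIAM Journal on Mathematical Analysis 30 (1998) 155–189.

[16] G. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, Cambridge, 1944.
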